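# Detectability Threshold of Deeply Nested Modular Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nested modular networks are built from Kronecker powers of a small block structure. At fixed depth, their spectrum predicts when the modules become undetectable. We locate this transition rigorously when the depth $l$ may grow with the number of nodes $N$, so that blocks may even outnumber nodes. We treat an assortative two-block seed bounded away from perfect segregation, with random memberships and connection probabilities capped at one. The depth and the mean degree $d\ge1$ may be any quantities of size $N^{o(1)}$. The transition occurs at $d\lambda^2=1$, for an explicit effective segregation $\lambda$. Below it, no estimator is correlated with even one level of the structure. Above it, a polynomial-time spectral algorithm that knows the parameters finds a partition correlated with each level. The threshold does not depend on the depth while there are at most $N$ blocks, but there is a sharp maximal detectable depth, close to $2d\ln N$ for large $d$. For fixed $d$ we also obtain the optimal accuracy. The same proof applies to random geometric graphs on a sphere of dimension at least of order $\ln N$, under the same size restrictions. For $d$ bounded away from one, their latent positions cease to be recoverable at dimension $2\ln N/\ln[d/(d-1)]$.

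---

Modular structure can be inferred from a network only if it is sufficiently pronounced. For two equal blocks, the transition was predicted by cavity and spectral calculations [1,2] and later proved [3,4]. Many network models contain not one partition but a large number of superposed ones. Examples are Kronecker graphs [5] and the multifractal and multiplicative attribute models [6], whose depth typically grows like $\ln N$. Peixoto [7] computed the spectrum of such a nested model at fixed depth. He found a sequence of transitions at which isolated eigenvalues merge with the continuous band, and proposed that general inference methods should also fail at the last of them.

It is not clear that this survives at growing depth. In the ordinary planted partition with many blocks, recovery is possible below the spectral threshold [8], and efficiently so when there are many more than $\sqrt N$ blocks [9]. A sparse nested model of logarithmic depth has polynomially many blocks and short cycles, and its connection probabilities differ by powers of $N$. The sharp results for inhomogeneous graphs that we know of [10] do not reach this regime. Work on hierarchical detectability [11] concerns tree-structured block matrices instead.

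In this work we determine the threshold for all subpolynomial depths and degrees, and show that the statistical and algorithmic thresholds coincide. Each level behaves like a single planted bisection, with a segregation that is reduced once the depth is large enough. A similar reduction to one signal is known for dense Gaussian matrix factorization of slowly growing rank [12].

*Nested model.—* Each node $i$ receives an independent uniform label $x_i\in\{\pm1\}^l$, which names one of $2^l$ blocks. Let $X$ be the $N\times l$ matrix of labels. Its column $x^a$ is a bipartition of the nodes, which we call *level* $a$. Given the labels, pairs are joined independently with probability
$$p(x,y)=\min\{1,\kappa W_\theta(x,y)\},\qquad W_\theta(x,y)=\prod_{a=1}^l(1+\theta x_ay_a). \tag{1}$$
The constant $\kappa$ is chosen so that $p$ has mean $p_0=d/N$. We write $G$ for the graph and $A$ for its adjacency matrix. All parameters may depend on $N$, subject to
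$$d\ge1,\qquad d=N^{o(1)},\qquad l=N^{o(1)},\qquad 0<\theta\le\theta_0, \tag{2}$$
where $\theta_0<1$ is fixed. If $2^l\le N$, the cap in Eq. (1) is inactive for large $N$. We then have the model of Ref. [7] with $l$ Kronecker factors and random memberships.

Two random labels have inner product $ul$ with probability about $e^{-lI(u)}$, where
$$I(u)=\tfrac{1+u}2\ln(1+u)+\tfrac{1-u}2\ln(1-u).$$
A node cannot find such neighbors if this probability is below $1/N$. This suggests the effective segregation
$$\lambda=\max\{u\in[0,\theta]:\ lI(u)\le\ln N\}. \tag{3}$$

*Detectability threshold.—* The *overlap* of a vector $\sigma$ with level $a$ is $|\langle\sigma,x^a\rangle|/N$. "With high probability" means with probability tending to one.

**Theorem 1.** Assume (2), and fix $\delta>0$.

(i) If $d\lambda^2\le1-\delta$, then every estimator $\sigma=\sigma(G)\in\mathbb R^N$ with $|\sigma|^2\le N$ satisfies
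$$\mathbb E\sum_{a=1}^l\big(\langle\sigma,x^a\rangle/N\big)^2\to0. \tag{4}$$

(ii) If $d\lambda^2\ge1+\delta$, a randomized polynomial-time algorithm, given $G$ and the parameters, outputs $l$ bipartitions. With high probability they can be matched one-to-one with the levels so that every overlap is at least $1-1/(d\lambda^2)-o(1)$.

If $2^l\le N$, then $\lambda=\theta$. The fixed-depth prediction $d\theta^2=1$ is therefore exact even with as many blocks as nodes. In general, $d\lambda^2>1$ is equivalent to
$$d\theta^2>1\qquad\text{and}\qquad l<l^*=\frac{\ln N}{I(d^{-1/2})}. \tag{5}$$
Thus there is a maximal depth, which does not depend on the strength of the seed. All levels are lost together at this depth. For $d=3$ it is about $5.6\ln N$, and for large $d$ it is about $2d\ln N$.

*Optimal accuracy.—* Consider a Poisson($d$) branching tree with a uniform spin $s_o=\pm1$ at the root. Each child copies its parent's spin with probability $(1+\lambda)/2$. Define
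$$\alpha(d,\lambda)=\lim_{R\to\infty}\mathbb E\,\big|\mathbb E[s_o\mid\text{tree, spins at depth }R]\big|.$$
This is the optimal overlap for a single planted bisection [13,14].

**Theorem 2.** Assume (2), with $d$ fixed and $\lambda\to\lambda_\infty$, and fix $\varepsilon>0$. For any estimated bipartition, with high probability its overlaps with all levels are at most $\alpha(d,\lambda_\infty)+\varepsilon$. If $d\lambda_\infty^2>1$, the overlap in Theorem 1(ii) can be replaced by $\alpha(d,\lambda_\infty)-\varepsilon$, still in polynomial time.

*Geometric networks.—* Once the cap dominates, Eq. (1) essentially joins nodes whose labels are close. The continuous counterpart is the *spherical model*. Its labels are uniform on the sphere of radius $\sqrt l$ in $\mathbb R^l$, and
$$p(x,y)=\mathbf 1\{\langle x,y\rangle\ge\lambda l\},$$
where $\lambda$ is now defined by requiring $p$ to have mean $d/N$.

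**Theorem 3.** In the spherical model, let $d\ge1$ and $l$ be $N^{o(1)}$, with $l/\ln N$ bounded away from zero. Fix $\delta>0$.

(i) If $d\lambda^2\le1-\delta$, then Eq. (4) holds. Moreover, every estimator of $\langle x_1,x_2\rangle$ has mean squared error at least $(1-o(1))l$, which is the error of guessing zero.

(ii) If $d\lambda^2\ge1+\delta$, a randomized polynomial-time algorithm, given the parameters, outputs an $N\times l$ matrix $Z$ with $Z^TZ=N\,\mathrm{Id}$. With high probability, all singular values of $X^TZ/N$ equal $\sqrt{1-1/(d\lambda^2)}+o(1)$.

Here $-\frac l2\ln(1-\lambda^2)=(1+o(1))\ln N$. For $d$ bounded away from one, the two cases therefore cover $l\ge(1+\varepsilon)l^*$ and $l\le(1-\varepsilon)l^*$, respectively, where
$$l^*=\frac{2\ln N}{\ln[d/(d-1)]}. \tag{6}$$
The order $d\ln N$ was identified, up to logarithmic factors, by a spectral algorithm for growing degrees [15] and a rate-distortion lower bound [16]. To our knowledge, neither the sharp constant nor recovery at bounded degree in this dimension range was known. Testing whether any geometry is present [17,18] is a different problem, which we do not address.

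*Below the threshold.—* As in Ref. [3], we explore the neighborhood of a node and reveal the labels on its boundary. A related cavity argument for geometric graphs appears in Ref. [18].

Two difficulties arise at large depth. First, absent edges are informative, because a label must avoid the vicinity of almost $N$ others. We show that these constraints can be removed one node at a time. Second, the levels do not propagate independently along an edge. We handle this with an approximate hypercontractive inequality, which gives the information decay of Ref. [19] with the sharp constant.

*Above the threshold.—* We use the matrix that counts centered self-avoiding paths of logarithmic length [4,20]. Short cycles are numerous, but we show that each independent cycle still costs a power of $N$. As a result, the matrix has exactly $l$ dominant eigenvalues, and their eigenvectors estimate the labels up to a rotation.

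In the nested model, a count of four-legged trees then removes the rotation. The use of long-legged trees, and their evaluation by color coding [21], follows Hopkins and Steurer [20]. The rotation is found by the fourth-cumulant method of independent component analysis [22]. Complete proofs are in the Supplemental Material.

In summary, at subpolynomial depth and degree, the binary nested model has a single recovery threshold $d\lambda^2=1$, which is attained in polynomial time. It agrees with the spectral prediction whenever blocks do not outnumber nodes, and it imposes a sharp limit on the depth. The same mechanism fixes the largest dimension in which a sparse geometric graph reveals its positions. Larger seeds and polynomially large degrees are not treated here.

---

# Supplemental Material

We treat both models together. Let $\pi$ be the law of a label, and put $W=p/p_0\le N$. This is a symmetric Markov kernel on $L^2(\pi)$, and $W^m$ denotes the kernel of its $m$th power. The letters $c,C$ denote positive constants independent of $N$, which may change from line to line. By passing to subsequences, we may assume that each case distinction below is the same for all $N$.

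We use the entropy inequality
$$\mathbb E_\nu F\le \mathrm{KL}(\nu\|\nu_0)+\ln\mathbb E_{\nu_0}e^F. \tag{S1}$$
If $\mathbb E_{\nu_0}e^{tF}\le e^{t^2v/2}$ for all $t>0$, it gives $\mathbb E_\nu F\le\sqrt{2v\,\mathrm{KL}(\nu\|\nu_0)}$.

On the sphere we use the standard cap bounds, valid for $0\le u<1$:
$$c\,l^{-1/2}(1-u^2)^{(l-1)/2}\le\pi\{y:\langle x,y\rangle\ge ul\}\le(1-u^2)^{(l-1)/2}. \tag{S2}$$
They give $-\frac l2\ln(1-\lambda^2)=(1+o(1))\ln N$. Under the assumptions of Theorem 3, it follows that $\lambda\le\theta_0$ for a constant $\theta_0<1$, and that $l\lambda^2\ge c\ln N$.

## I. THE CONNECTION KERNEL

**Lemma 1.** There is $1\le K=N^{o(1)}$ such that
$$\langle f,Wg\rangle\le K\|f\|_r\|g\|_s \tag{S3}$$
for all $f,g\ge0$ and all $r,s>1$ with $(r-1)(s-1)\ge\lambda^2$. In the nested model, $W\le KW_\lambda$. Moreover, either $l\lambda^2\ge c\ln N$ or $K\le1+N^{-1/2}$.

*Proof.* The two-function hypercontractive theorem [23] states that (S3) holds with $K=1$ for $\lambda$-correlated uniform sign vectors, and for $\lambda$-correlated standard Gaussian vectors. It suffices to dominate $W$ by such a kernel.

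*Nested model.* Note that $u^2/2\le I(u)\le u^2$. If $l\lambda^2\le\frac14\ln N$, then $\lambda=\theta$ and $\mathbb EW_\theta(x,y)^2=(1+\theta^2)^l\le N^{1/4}$. Using $\min(1,z)\ge z-z^2$, we get $\kappa\le p_0(1+N^{-1/2})$, which proves the claim in this case.

In general, regard all kernels as functions of $t=\langle x,y\rangle$, extended to real $t$ by
$$\ln W_u(t)=lI(u)+(t-ul)\operatorname{artanh}u.$$
For $u\le\theta_0$, let $t_u$ be the most likely value of $t$ under the density $W_u$. It has probability at least $1/(l+1)$, and $|t_u-ul|\le2$. Since $p$ has mean $p_0$,
$$p(t_u)\le(l+1)p_0W_u(t_u)\le N^{-1+o(1)}e^{lI(u)}. \tag{S4}$$
If $\lambda=\theta$ and $p(t_\theta)<1$, this gives $\kappa\le(l+1)p_0$, and we are done.

Otherwise $lI(\lambda)=(1-o(1))\ln N$, by Eq. (3) or by (S4). Fix $\varepsilon>0$ and put $u=(1-\varepsilon)\lambda$. Convexity gives $lI(u)\le(1-\varepsilon)\ln N$, so $p(t_u)<1$. The solution $t_*$ of $\kappa W_\theta(t_*)=1$ therefore exceeds $ul-2$. The ratio $p/W_\lambda$ is largest at $t_*$, so
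$$p/W_\lambda\le1/W_\lambda(t_*)\le N^{-1+C\varepsilon+o(1)}.$$
Since $\varepsilon$ is arbitrary, $W\le N^{o(1)}W_\lambda$.

*Spherical model.* Let $\widetilde W$ be the joint density of the directions of two $\lambda$-correlated Gaussian vectors. It satisfies (S3) with $K=1$. By Mehler's formula, when $\langle x,y\rangle\ge\lambda l$,
$$\widetilde W(x,y)\ge(1-\lambda^2)^{-l/2}\,\mathbb E\exp\Big[-\frac{\lambda^2(\rho-\rho')^2}{2(1-\lambda^2)}\Big],$$
where $\rho,\rho'$ are independent $\chi_l$ variables. Since $\mathbb E(\rho-\rho')^2\le2$, Jensen's inequality and (S2) give $W\le C\sqrt l\,\widetilde W$. ∎

In particular, if $d\lambda^2=O(1)$, then
$$d\ln K=o(l),\qquad d\ln\mathbb E\,W(x,y)^2=O(l). \tag{S5}$$
For the second bound, use $W\le KW_\lambda$ in the nested model, and $\ln N\le Cl\lambda^2$ on the sphere.

**Lemma 2.** Suppose $d\lambda^2\ge1+\delta$. The coordinate functions are eigenfunctions of $W$, with eigenvalue $\mu=(1+o(1))\lambda$. The kernel $\Phi=(W-1)/\mu$ satisfies
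$$|\Phi^m(x,y)-\langle x,y\rangle|\le N(1-c)^{m-2}\qquad(m\ge2). \tag{S6}$$
For every $\varepsilon>0$ there is a constant $m_0$ such that $W^m\le N^\varepsilon$ and $|\Phi^m|\le N^\varepsilon$ for all $m\ge m_0$.

*Proof.* By symmetry, the coordinates are eigenfunctions, and $\mu$ is the mean of $t/l$ under the density $W$. In the nested model, Hoeffding's lemma and (S1) give $|\mu-\lambda|\le\sqrt{2\ln K/l}=o(\lambda)$. On the sphere, $t/l\ge\lambda$ along an edge. By (S2), it exceeds $(1+u)\lambda$ with probability at most $C\sqrt l\,e^{-(l-1)\lambda^2u}$. Again $\mu=(1+o(1))\lambda$.

We next show that all other nontrivial eigenvalues have modulus at most $(1-c)\mu$.

On the sphere, the Funk–Hecke formula and the Gegenbauer differential equation give the eigenvalue $\mu P_{k-1}(\lambda)$ in degree $k$. Here $P_j$ is the Gegenbauer polynomial for the sphere in $\mathbb R^{l+2}$, normalized by $P_j(1)=1$. Laplace's formula states that $P_j(\lambda)=\mathbb E(\lambda+\mathrm i\sqrt{1-\lambda^2}\,\xi)^j$, where $|\xi|\le1$ and $\mathbb E\xi^2=1/(l+1)$. Hence $|P_j(\lambda)|^2\le\lambda^2+1/(l+1)$ for $j\ge1$.

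In the nested model, put $z_a=x_ay_a$. The eigenvalues are the means of $\prod_{a\in S}z_a$ under $W$. If the cap is inactive, they equal $\theta^{|S|}$. Otherwise $N/d\le K(1+\lambda)^l$, so $l\mu\to\infty$.

In that case, let $\nu$ be the law of $(z_2,\dots,z_l)$ proportional to $p|_{z_1=1}-p|_{z_1=-1}$. For $1\in S$, the eigenvalue is $\mu\,\mathbb E_\nu\prod_{a\in S\setminus\{1\}}z_a$. For $S=\{1,2\}$ it is at least $-1/(l-1)$, by exchangeability. Thus $\nu(z_2=1)\ge1/3$. By Eq. (1), changing $z_2$ from $1$ to $-1$ multiplies $\nu$ by at least $\varrho=(1-\theta)/(1+\theta)$. Pairing configurations that differ in $z_2$ shows that, for $S\supseteq\{1,2\}$, the eigenvalue has modulus at most $(1-2\varrho/3)\mu$.

The projection onto the coordinate functions has kernel $\langle x,y\rangle$, and $\|\Phi(x,\cdot)\|_2^2\le N/(d\mu^2)\le N$. This proves (S6).

Finally, by duality, (S3) gives $\|Wg\|_q\le K\|g\|_r$ for $q-1=(r-1)/\theta_0^2$. Take $r=1+\varepsilon/5$, so that $\|W(x,\cdot)\|_r\le N^{\varepsilon/5}$. After a bounded number of applications of $W$, the exponent exceeds $r/(r-1)$. Hölder's inequality then gives $W^{m_1}\le N^{\varepsilon/2}$ for a constant $m_1$, and the same bound holds for higher powers. Since $\Phi$ has operator norm one, for $m\ge2m_1$ we get
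$$|\Phi^m|\le\sup_x\|\Phi^{m_1}(x,\cdot)\|_2^2\le d^{m_1}N^{\varepsilon/2}\le N^\varepsilon.\qquad∎$$

To control cycles, we must separate out labels that almost coincide. Fix $c_0\in(0,\frac12)$ with $(1-c_0)\ln2>\ln(1+\theta_0^2)$. Call the model *deep* if it is spherical, or if it is nested and $(1+\lambda^2)^l\ge N^{1-c_0}$. In a deep model, $l\lambda^2\ge c\ln N$.

Given $\eta>0$, call two labels *twins* if the model is deep and $\langle x,x'\rangle>(1-\eta)l$. For a graph $F$, let $h(F)$ be its cycle rank: edges minus nodes plus components.

**Lemma 3.** For every sufficiently small $\eta$ there is $c>0$ such that the twins of any label have measure at most $N^{-1-c}$, and
$$\int p(x,y)p(x',y)\,\pi(dy)\le p_0N^{-c}\quad\text{if $x,x'$ are not twins.} \tag{S7}$$
There is also $c_1>0$ such that every graph $F$ with $n$ nodes and maximum degree at most 16 satisfies
$$\mathbb E\prod_{uv\in F}W(x_u,x_v)\le2^nN^{(1-c_1)h(F)}. \tag{S8}$$

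*Proof.* In a deep model, the twins of a label have measure at most $e^{-lI(1-\eta)}$ on the cube, and at most $(2\eta)^{(l-1)/2}$ on the sphere. Both are at most $N^{-1-c}$ for small $\eta$.

If the model is not deep, the integral in (S7) is at most $(p_0K)^2(1+\lambda^2)^l\le p_0N^{-c}$.

In a deep nested model, use $p\le(p_0KW_\lambda)^{1/2+\eta/8}$. The integral then factorizes over coordinates. A coordinate where $x,x'$ agree contributes $\mathbb E(1+\lambda z)^{1+\eta/4}\le e^{\eta\lambda^2/4}$. A coordinate where they differ contributes at most $e^{-\lambda^2/2}$, and there are at least $\eta l/2$ of these. The integral is thus at most $(p_0K)^{1+\eta/4}$.

On the sphere, a common neighbor has cosine at least $\lambda/\sqrt{1-\eta/2}$ with $x+x'$. By (S2), the integral is at most $(1-\lambda^2)^{(l-1)/(2-\eta)}\le N^{-1-c}$.

For (S8), we may assume $F$ is connected. Order its nodes so that each one after the first has an earlier neighbor. Let $U$ be the set of nodes whose label is a twin of the label of an earlier node within distance two in $F$. Fix one of the $2^n$ values of $U$, and expose the nodes in order, together with their edges to earlier nodes.

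Each step after the first is compatible with $F\subseteq G$ and with $U$ with conditional probability at most $p_0$. This improves to $p_0N^{-c}$ if the node is in $U$. By (S7), it also improves if the node has two earlier neighbors outside $U$, since these are not twins.

At least $h(F)/16$ nodes have two or more earlier neighbors. Each is an improved step or is adjacent to $U$. There are therefore at least $h(F)/(16\cdot17)$ improved steps, and
$$\mathbb P(F\subseteq G)\le2^np_0^{n-1}N^{-c_1h(F)}.$$
Dividing by $p_0^{\,n-1+h(F)}$ gives (S8). ∎

## II. BELOW THE THRESHOLD

Fix constants $R$ and $D$. Let $T_i$ consist of node $i$ and all edges incident to nodes at distance less than $R$ from it. If $T_i$ is a tree, call one of its nodes *visible* if it has depth $R$ or more than $Dd$ children. Call the others *hidden*.

The *broadcast process* on a tree gives the root a label from $\pi$, and gives each child of a node labeled $x$ an independent label with density $W(x,\cdot)$. Let $\tilde x_i$ be the conditional mean of the root label in this process on $T_i$, given the visible labels. Put $\tilde x_i=0$ if $T_i$ is not a tree. Let $\widetilde X$ have rows $\tilde x_i$.

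*Step 1: Two neighborhoods.* For a set $S$ of nodes, let $\pi_S$ have density $\zeta_S^{-1}\prod_{v\in S}(1-p(x_v,\cdot))$. The normalization satisfies $\zeta_S\ge1-|S|p_0$.

Define a law $\mathbb Q$ for $(G,X)$ as follows.

- Draw two independent Poisson($d$) trees of depth $R$, rooted at nodes 1 and 2, and broadcast labels on them. Give their other nodes distinct random names.
- Let $n$ be their total size, and let $\mathcal I$ be the set of their nodes of depth less than $R$. Give the remaining $N-n$ nodes independent labels from $\pi_{\mathcal I}$.
- Join each pair disjoint from $\mathcal I$ with probability $p$. The only other edges are those of the trees.

Since $\mathbb En^2=N^{o(1)}$, we may discard the event $n>N^{1/4}$ at a cost of $N^{-c}$.

A given named forest has $\mathbb Q$-probability $e^{-d|\mathcal I|}d^{n-2}/(N-2)_{n-2}$, where the denominator is a falling factorial. The density of the true law with respect to $\mathbb Q$ is therefore
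$$\frac{(N-2)_{n-2}}{N^{n-2}}\;e^{d|\mathcal I|}\,\zeta_{\mathcal I}^{N-n}\;{\prod}'\big(1-p(x_u,x_v)\big).$$
The product runs over nonadjacent pairs of forest nodes that meet $\mathcal I$. The factors in front of it are together at least $1-N^{-1/3}$.

For each pair in the product, $\mathbb E_{\mathbb Q}[p(x_u,x_v)\mid\text{forest}]\le N^{-c}$. Indeed, this mean is $p_0$ for nodes in different trees, and otherwise we apply (S8) to the cycle that the pair closes. Summing over pairs, the true law is within $N^{-c}$ of $\mathbb Q$ in total variation.

Consequently, consider any function of the labeled neighborhood $T_i$ that is bounded by $N^{o(1)}$. Its average over $i$ differs from its mean on the Poisson tree by $O(N^{-c})$ in $L^2$. We call this *local averaging*.

*Step 2: Removing the absent edges.* Assume $d\lambda^2=O(1)$, and fix a level $a$. Consider the observation
$$\mathcal O=(G,\ \text{visible labels},\ x_{1a},\ x_{2a}).$$
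Let $\mathbb Q_S$ be the law obtained by using $\pi_S$ in place of $\pi_{\mathcal I}$. Given the forest, we start from $S=\mathcal I$ and remove the hidden nodes one at a time.

Let $v\notin S$ be hidden. To compare $\mathbb Q_{S\cup\{v\}}$ with $\mathbb Q_S$, condition on the forest, on all its labels except $x_v$, and on $x_{va}$. Let $x,x'$ be independent samples from the conditional law of $x_v$. The two conditional laws of the $N-n$ outside labels satisfy
$$1+\chi^2=\mathbb E_{x,x'}\left[\frac{\pi_S\big((1-p_x)(1-p_{x'})\big)}{\pi_S(1-p_x)\,\pi_S(1-p_{x'})}\right]^{N-n}\le\mathbb E_{x,x'}\,e^{4N\pi(p_xp_{x'})},$$
where $p_x=p(x,\cdot)$. The exponent is always at most $4d$. By (S7),
$$\mathbb E\chi^2\le N^{-c}+e^{4d}\,\mathbb P(x,x'\text{ are twins}). \tag{S9}$$

The last term vanishes unless the model is deep. In that case $d=O(l/\ln N)$, and we claim that the twin probability is at most $e^{-cl}$ for small $\eta$.

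By the Markov property, $x'$ is a randomized guess of $x=x_v$, based on $x_{va}$ and the labels $y_1,\dots,y_k$ of its $k\le Dd+1$ neighbors. The joint density of $(x,y_1,\dots,y_k)$ is $\prod_jW(x,y_j)$.

In the nested model, replacing $W$ by $W_\lambda$ costs a factor $K^k=e^{o(l)}$. The coordinates are then independent. By the Bhattacharyya bound, each coordinate other than $a$ has Bayes error at least $\frac14(1-\lambda^2)^k\ge c_2$, where $c_2$ does not depend on $\eta$. The number of errors of any guess stochastically dominates a Binomial$(l-1,c_2)$ variable. This proves the claim for $\eta<c_2$.

On the sphere, the joint density has second moment at most $N^k\le e^{Cl}$, with $C$ independent of $\eta$. Under the product measure, the guess is a twin with probability at most $C\sqrt l\,(2\eta)^{(l-2)/2}$. To see this, rescale to the unit sphere and integrate over the polar angle with axis $a$. Each slice meets a ball of radius $\sqrt{2\eta}$ in area at most $(2\eta)^{(l-2)/2}|\mathbb S^{l-2}|$, by monotonicity of the surface area of convex bodies. Cauchy–Schwarz proves the claim for small $\eta$.

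Thus the right side of (S9) is at most $N^{-c}$. Under both laws, $\math\cal O$ is generated from the conditioned data and the outside labels by the same rule. Since $\mathbb En=N^{o(1)}$, removing all hidden nodes changes the law of $\mathcal O$ by at most $N^{-c}$.

After this removal, $G$, $x_{1a}$ and $x_{2a}$ are independent given the forest and its visible labels. The last two have means $\tilde x_{1a}$ and $\tilde x_{2a}$. Hence, under the true law, for every $|\varphi|\le1$,
$$\big|\mathbb E\,\varphi(G)(x_{1a}-\tilde x_{1a})(x_{2a}-\tilde x_{2a})\big|\le N^{-c}.$$
The entries of $\Gamma=\mathbb E[(X-\widetilde X)(X-\widetilde X)^T\mid G]$ are bounded by $4l$, and we have just shown that $\mathbb E|\Gamma_{12}|\le N^{-c}$. So $\mathbb E\|\Gamma\|_F\le N^{1-c}$. Every estimator with $|\sigma|^2\le N$ therefore satisfies
$$\mathbb E\,|(X-\widetilde X)^T\sigma|^2\le N^{2-c}. \tag{S10}$$

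*Step 3: Decay of information.* Now let $d\lambda^2\le1-\delta$. For a probability density $f$, write $\operatorname{Ent}f=\int f\ln f\,d\pi$, and put $g=Wf$. We use the link between hypercontractivity and entropy contraction [24].

Take $r=1+\lambda^2/(s-1)$. Apply (S1) to the densities $f(x)W(x,y)$ and $W(x,y)$, with $F=r^{-1}\ln f(x)+s^{-1}\ln g(y)$. By (S3),
$$r^{-1}\operatorname{Ent}f+s^{-1}\operatorname{Ent}g\le\operatorname{Ent}f+\ln K.$$
Since $s(1-1/r)\le\lambda^2s/(s-1)$, a large constant $s$ gives
$$\operatorname{Ent}(Wf)\le\frac{1-\delta/2}{d}\operatorname{Ent}f+s\ln K. \tag{S11}$$

On the Poisson tree, consider a node $v$ of depth $R-j\ge1$. Let $J_j$ be the mutual information between its parent's label and the visible labels in the subtree rooted at $v$, averaged over tree shapes.

If $v$ is visible, this information is $J_0\le\ln\mathbb EW(x,y)^2=O(l/d)$, by (S5). For $j\ge1$, the node is visible with probability at most $1/D$.

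If $v$ is hidden, the subtrees of its children are independent given $x_v$. Their joint information about $x_v$ is thus at most the sum of their separate informations. Applying (S11) to the posterior density of $x_v$ gives
$$J_j\le J_0/D+(1-\delta/2)J_{j-1}+s\ln K.$$

In both models, $\mathbb E_\pi e^{\langle w,x\rangle}\le e^{|w|^2/2}$. By (S1), the mean of a density $f$ has squared norm at most $2\operatorname{Ent}f$. On the tree, therefore,
$$q:=\frac{\mathbb E|\tilde x_1|^2}{l}\le\frac1D+\frac{2dJ_{R-1}}l\le C\Big[\frac1D+(1-\delta/2)^R\Big]+o(1), \tag{S12}$$
where $C$ does not depend on $D$ or $R$.

*Step 4: Conclusion.* Signed permutations of the coordinates preserve both models. Hence $\mathbb E\tilde x_1\tilde x_1^T=q\,\mathrm{Id}$ on the tree. Local averaging of the $l^2$ entries gives $\mathbb E\|\widetilde X^T\widetilde X/N\|\le q+o(1)$. Together with (S10),
$$\mathbb E|X^T\sigma|^2/N^2\le2q+o(1).$$
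Letting $D,R\to\infty$ in (S12) proves Eq. (4) for both models.

Finally, apply Eq. (4) to the leading eigenvector of $\Sigma=\mathbb E[XX^T\mid G]$. It gives $\mathbb E\|\Sigma\|=o(N)$. Since $\Sigma$ is positive semidefinite with trace $Nl$, we get $\mathbb E\|\Sigma\|_F^2=o(N^2l)$, and so $\mathbb E\Sigma_{12}^2=o(l)$. As $\mathbb E\langle x_1,x_2\rangle^2=l$, this completes the proofs of Theorems 1(i) and 3(i). ∎

## III. ABOVE THE THRESHOLD

Let $d\lambda^2\ge1+\delta$, and define
$$\beta=d\mu^2,\qquad\gamma_r=\sum_{t=0}^r\beta^{-t},\qquad\gamma=\frac\beta{\beta-1},\qquad\omega_{ij}=\frac{A_{ij}-p_0}{d\mu}.$$
Take $L=\lceil C\ln N\rceil$, with $C$ so large that $\beta^{-L/2}\le N^{-20}$ and the error in (S6) is at most $N^{-10}$ for $m\ge L$. For a subgraph $P$, let $\omega_P$ be the product of its edge weights.

A *spider* with $k$ legs consists of $k$ self-avoiding paths of length $L$ that share only their common starting point. For $k\in\{2,4\}$ and distinct nodes $j_1,\dots,j_k$, put
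$$S_k(j_1,\dots,j_k)=N^{k-1}\sum_P\omega_P,$$
summed over all spiders in the complete graph whose legs end at these nodes. Set $S_k=0$ when indices repeat. The matrix $S_2$ and the tensor $S_4$ depend only on $G$.

For the analysis, define
$$m_i^{(r)}=\sum_P\omega_P\,x_{\operatorname{end}(P)},$$
summed over self-avoiding paths of length $r<L$ from $i$. Let $M^{(r)}$ be the matrix with these rows, so that $M^{(0)}=X$. Write $m_i=m_i^{(L-1)}$ and $M=M^{(L-1)}$, and put
$$\widetilde S_k(j_1,\dots,j_k)=\int\prod_{b=1}^k\langle m_{j_b},x\rangle\,\pi(dx).$$

**Lemma 4.** For distinct indices, $\mathbb E(S_k-\widetilde S_k)^2\le N^{-c}$. Also, $\mathbb E|m_i|^4\le N^{1/2}$, and
$$\mathbb E\big\|N^{-1}M^{(r)T}M^{(r')}-\gamma_{\min(r,r')}\mathrm{Id}\big\|_F^2\le N^{-c}. \tag{S13}$$
For fixed $r$, Eq. (S13) remains true if $M^{(r)}$ is defined with $A_{ij}$ in place of $A_{ij}-p_0$.

*Proof.* Expand each required moment as a sum over systems of at most eight paths. A system has $k$ prescribed nodes, which we call roots. It contains $g\in\{0,1,2\}$ spiders, and its other paths start at roots. Its summand is $N^{g(k-1)}$ times the product of the edge weights, times a function of the endpoint labels bounded by $l^8$.

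Let $H$ be the union of the paths. Suppose it has $e$ edges, $v$ nonroot nodes and cycle rank $h$, and that $s$ of its edges are used more than once. Define the excess
$$\chi=e-v-g(k-1).$$
The *shape* of a system is its class under renaming of the nonroot nodes.

*A bound for each shape.* Two paths in $H$ intersect in at most $h+1$ subpaths, some of which may be single nodes. The positions of their ends determine the shape. There are thus at most $L^{C(h+1)}$ shapes of cycle rank $h$.

Cut $H$ at the ends of all paths and of all these subpaths. This gives at most $C(h+1)$ segments. Along a segment the multiplicity is constant, and inner nodes have degree two.

Given the labels, an edge used once has mean weight $\Phi/N$. Since $d\mu>1$, an edge used $n\ge2$ times satisfies
$$\big|\mathbb E[\omega^n\mid X]\big|\le\frac{W+p_0}{N\beta}.$$

Call a segment *short* if its length is below the constant $m_0$ of Lemma 2. For any other segment, integrate out its inner labels. Apart from the displayed factors of $N$ and $\beta$, Lemma 2 bounds the result by $2N^\varepsilon$.

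On short segments, bound each edge kernel by $\sqrt d\,(W+1)$, expand the product, and apply (S8). There are at most $Cm_0(h+1)$ such edges.

Let $h_0$ be the cycle rank of the union of the short segments. For any fixed $\varepsilon'>0$, we may choose $\varepsilon$ so that the total absolute contribution of a shape is at most
$$\beta^{-s}\,N^{-\chi+(1-c_1)h_0+\varepsilon'(h+1)}. \tag{S14}$$
Take $\varepsilon'=c_1/100$. Summing over shapes with a given $h$ at most doubles $\varepsilon'$.

*Negligible shapes.* If $g\le1$, then $h_0\le h\le\chi$. Shapes with $\chi\ge1$ therefore contribute $O(N^{-c})$ in total. Including $\chi=0$, the total is at most $N^{1/2}$. This proves the fourth-moment bound, for paths of any lengths below $L$.

If $g=2$, then $h=\chi+k-1$. The shapes of rank $h$ with $s\ge s_0$ contribute at most $\beta^{-s_0}N^{4-c_1h/2}$. We may therefore assume $h\le10/c_1$ and $s<L/2$.

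The short segments then have boundedly many edges. So every leg of the first spider contains an edge that is used once and is not in a short segment. Delete one such edge from each of $k-1$ legs. The graph stays connected, because each piece of the first spider contains a root and the second spider is intact. The remaining graph has cycle rank $\chi$ and contains all short segments. Hence $0\le h_0\le\chi$, and again only $\chi=0$ contributes more than $O(N^{-c})$.

*Main shapes.* In the remaining shapes, the two paths at root $j_b$ share their first $t_b$ edges, counted from the root. There are no other intersections, apart from the centers of the spiders. For $g\le1$, this is because $H$ is a forest with the appropriate components. For $g=2$, the two spiders meet in $h+1=k$ components, and $s<L/2$ forces each component to contain exactly one root.

Each shared piece is a pendant path. It integrates to $[(1-p_0)/\beta]^{t_b}$, once the factors $1/N$ are cancelled by the choices of nodes. The number of these choices is $N^v(1+O(L^2/N))$.

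Put $\Lambda_k=\iint\langle x,x'\rangle^k\,d\pi\,d\pi$. For $g=2$, the rest of the shape integrates to
$$\iint\prod_{b=1}^k\Phi^{2(L-t_b)}(x,x')\,d\pi\,d\pi=\Lambda_k+O(N^{-1}),$$
by (S6). For $g\le1$, we use the fact that $\Phi$ fixes linear functions. In $\mathbb ES_k\widetilde S_k$, it carries each endpoint label to the center of the spider, which gives $\Lambda_k$. In $\mathbb E\widetilde S_k^2$, it carries both endpoint labels to the branching node. There $\mathbb Exx^T=\mathrm{Id}$, which again gives $\Lambda_k$.

Summing over the $t_b$, all three of $\mathbb ES_k^2$, $\mathbb ES_k\widetilde S_k$ and $\mathbb E\widetilde S_k^2$ equal $\gamma^k\Lambda_k+O(N^{-c})$. This proves the first claim.

The calculation for $g=0$ also gives $\mathbb E\,m_{ia}^{(r)}m_{ib}^{(r')}=\gamma_{\min(r,r')}\delta_{ab}+O(N^{-c})$. It shows that such products at two distinct roots have covariance $O(N^{-c})$. With the fourth-moment bound, this proves (S13).

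For uncentered paths of fixed length $r$, take $m_0>r$, so that their segments are short. All edge bounds still hold. The main terms are unchanged up to $O(N^{-c})$, because $W/\mu$ also fixes linear functions. ∎

*Evaluation in polynomial time.* Color the nodes independently with $n=kL+1$ colors. Restrict $S_k$ to spiders whose nodes all have different colors, and divide by $n!/n^n\ge e^{-n}$. The result is an unbiased estimate of $S_k$. Dynamic programming over color sets computes all its entries in time $e^{O(L)}N^{O(1)}$ [20,21].

By (S14), each entry has second moment at most $e^{2n}N^5$. Averaging over $e^{2n}N^6=N^{O(1)}$ colorings gives estimates $\widehat S_k$ with mean squared error at most $1/N$ per entry.

*Spectral embedding.* From here on, statements hold with high probability, and errors are in Frobenius norm. By (S13), there is an $N\times l$ matrix $U$ with orthonormal columns such that
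$$M/\sqrt{\gamma N}=U+O(N^{-c}),\qquad X^TU/\sqrt N=\gamma^{-1/2}\,\mathrm{Id}+O(N^{-c}). \tag{S15}$$
The fourth-moment bound shows that entries of $\widetilde S_k$ with repeated indices are negligible. Lemma 4 therefore gives
$$(\gamma N)^{-k/2}\,\widehat S_k=\int(Ux)^{\otimes k}\,\pi(dx)+O(N^{-c}). \tag{S16}$$

For $k=2$, the right side is $UU^T+O(N^{-c})$. Let $V$ contain the $l$ leading unit eigenvectors of $\widehat S_2$. By the Davis–Kahan theorem, $V=U\mathsf O+O(N^{-c})$ for an orthogonal matrix $\mathsf O$. Since $\gamma^{-1}=1-1/(d\lambda^2)+o(1)$, the matrix $Z=\sqrt NV$ proves Theorem 3(ii).

*Separating the levels.* In the nested model,
$$\mathbb E\,x_ax_bx_{a'}x_{b'}=\delta_{ab}\delta_{a'b'}+\delta_{aa'}\delta_{bb'}+\delta_{ab'}\delta_{ba'}-2\cdot\mathbf 1\{a=b=a'=b'\}.$$
The first three terms are rotation invariant. Contract (S16) for $k=4$ with $V$ in each index, and subtract these terms. We obtain $\sum_ao_a^{\otimes4}$ up to an error $N^{-c}$, where $o_a=\mathsf O^Te_a$.

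Contract this tensor twice with an independent standard Gaussian vector $\xi\in\mathbb R^l$. The result is $\sum_a\langle o_a,\xi\rangle^2o_ao_a^T$, up to an error $N^{-c+o(1)}$. The unperturbed eigenvalues are $l=N^{o(1)}$ independent $\chi_1^2$ variables, so they are separated by at least $N^{-c/2}$. Diagonalization therefore recovers all the $o_a$, up to order and sign, with polynomially small error.

Multiplying them by $Z$ gives vectors $u^a$ with $|u^a|^2=N$. After fixing the order and signs, they satisfy, uniformly in $a$,
$$|\sqrt\gamma\,u^a-Me_a|=o(\sqrt N),\qquad\langle u^a,x^a\rangle/N=\gamma^{-1/2}+o(1). \tag{S17}$$

Let $\psi(z)=\max\{-1,\min\{1,z\}\}$, so that $|\psi(z)-z|\le z^2/4$. Draw independent signs $\sigma_i^a$ with means $\psi(2\gamma^{-1/2}u_i^a)$. The conditional mean of $\langle\sigma^a,x^a\rangle/N$ is at least $2/\gamma-1/\gamma-o(1)$. Hoeffding's inequality and a union bound over the levels prove Theorem 1(ii). ∎

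## IV. OPTIMAL ACCURACY AT FIXED DEGREE

*Upper bound.* Since $d$ is fixed, Steps 1 and 2 of Sec. II apply. By (S10) and local averaging, with high probability all overlaps of an estimated bipartition are at most
$$\mathbb E|\tilde x_{1a}|+o(1)=l^{-1}\,\mathbb E\langle x_1,\operatorname{sign}\tilde x_1\rangle+o(1),$$
with expectations on the Poisson tree.

Fix a tree $T$ with $n$ nodes, whose only visible nodes are those at depth $R$. Let $\alpha_T$ be the optimal overlap for one binary broadcast on $T$ with parameter $\lambda$.

Under the kernel $W_\lambda$, the $l$ levels are independent. Hence $\langle x_1,\operatorname{sign}\tilde x_1\rangle$ is stochastically dominated by a sum of $l$ independent signs with mean $\alpha_T$. The true broadcast has density at most $K^n$ with respect to this one. By (S1) and (S5), its mean overlap is at most
$$\alpha_T+\sqrt{2n\ln K/l}=\alpha_T+o(1).$$
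Average over $T$, and let $N\to\infty$, then $D\to\infty$, then $R\to\infty$. The bound becomes $\alpha(d,\lambda_\infty)$.

*Attainment.* We refine the estimate (S17) locally, in the spirit of Ref. [13]. We use the following theorem of Yu and Polyanskiy [14]. On the Poisson tree with $d\lambda_\infty^2>1$, flip the spins at depth $R$ independently with a fixed probability less than $1/2$. Then the optimal overlap with the root still tends to $\alpha(d,\lambda_\infty)$ as $R\to\infty$.

Put $\tau=d\lambda_\infty>1$. On the tree, let $b_v^{(r)}$ be $\tau^{-r}$ times the sum of the spins $r$ generations below $v$. This martingale has second moment $\sum_{t\le r}(d\lambda_\infty^2)^{-t}$. It therefore converges in $L^2$ to a limit $b_v$ with $\mathbb E[b_v\mid s_v]=s_v$.

For a small constant $\eta_0>0$, a random sign with mean $\psi(\eta_0(1-\tau^{-2})b_v)$ is positively correlated with $s_v$. At depth $R$, such signs are independently flipped copies of the spins, with a flip probability that does not depend on $R$. Choose $R$ so that the optimal rule based on them has overlap at least $\alpha(d,\lambda_\infty)-\varepsilon/2$.

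On the graph, put $w=\sqrt\gamma\,u^a$. For each node $i$ such that $T_i$ is a tree, apply this rule using fresh signs with means
$$\psi\big(\eta_0(w_v-w_{v'}/\tau)\big),$$
where $v$ has depth $R$ and $v'$ is its parent. Give the other nodes random signs.

To analyze the result, let $\check m^{(r)}$ be column $a$ of the uncentered version of $M^{(r)}$. By (S13) and (S17), with high probability,
$$|w-\check m^{(r)}|^2/N=\gamma-\gamma_r+o(1)$$
for all levels simultaneously.

Choose $n_0$ so that all but an arbitrarily small fraction of the nodes $i$ have at most $n_0$ nodes within distance $2R$. Each value $w_v$ is used by at most $n_0$ such nodes. The mean output of the rule is Lipschitz in its inputs. We may therefore replace $w_v$ by $\check m_v^{(r)}$, and $w_{v'}$ by $\check m_{v'}^{(r-1)}$. This changes the average overlap on these nodes by at most $C(n_0)\sqrt{\gamma-\gamma_{r-1}}+o(1)$.

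After the replacement, the mean output is a bounded local function of the labeled graph. Local averaging at depth $R+r$ reduces its overlap to that on the tree, simultaneously for all levels. There a single level is a binary broadcast with parameter $\mu\to\lambda_\infty$. In this limit, the paths through the parent cancel:
$$\check m_v^{(r)}-\check m_{v'}^{(r-1)}/\tau=b_v^{(r)}-\tau^{-2}b_v^{(r-2)}\;\longrightarrow\;(1-\tau^{-2})\,b_v\qquad(r\to\infty).$$
These are exactly the inputs for which the rule was chosen. Take $n_0$ and then $r$ large, and apply Hoeffding's inequality to the independent output signs. Every level then has overlap at least $\alpha(d,\lambda_\infty)-\varepsilon$ with high probability. This proves Theorem 2. ∎
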